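# THE UNDIRECTED *m*-PERIPATETIC SALESMAN PROBLEM: A SHORT PROOF OF THE 2-INDEX FACET THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract**

Duchenne, Laporte and Semet showed that, in the 2-index model of the *m-Peripatetic Salesman Problem* on $n$ vertices, the subtour elimination constraint of a set $S$ defines a facet whenever $2m+1\le |S|\le n-(2m+1)$. This article gives a short, self-contained proof for all $m$ and all such $S$. One exchange of two edges determines all the coefficients, and no dimension theorem is needed beforehand. For the same sets $S$, the proof also applies to the 3-index polytope and to its projection on the 2-index variables.

**Key Words:** Peripatetic Salesman Problem, Subtour Elimination Constraints, Facets.

**Résumé**

Duchenne, Laporte et Semet ont montré que, dans le modèle à 2 indices du problème du voyageur $m$-péripatétique sur $n$ sommets, la contrainte d'élimination de sous-tours d'un ensemble $S$ définit une facette si $2m+1\le |S|\le n-(2m+1)$. Cet article en donne une preuve courte et autonome. Pour les mêmes ensembles $S$, la preuve vaut aussi pour le polytope à 3 indices et pour sa projection sur les variables à 2 indices.

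**Mots Clefs:** Problème du voyageur péripatétique, élimination de sous-tours, facettes.

## 1 Introduction

Let $G=(V,E)$ be the complete undirected graph on $n$ vertices, and call its Hamiltonian cycles *tours*. Given edge costs and an integer $m\ge1$, the *m-Peripatetic Salesman Problem* ($m$-PSP) of Krarup [6] asks for a cheapest family of $m$ edge disjoint tours. The case $m=1$ is the *Traveling Salesman Problem* (TSP), whose subtour elimination constraints were shown to define facets by Grötschel and Padberg [4, 5]. A textbook proof is given by Nemhauser and Wolsey [8]. Duchenne, Laporte and Semet [2] proposed a 3-index model of the $m$-PSP and a 2-index relaxation. They later showed that all subtour elimination constraints of the relaxation define facets [3, Theorem 11].

Their proof, adapted from [8], is the only one known to us for general $m$. It first obtains the dimension of the polytope from one pair of solutions. It then determines the coefficients of an equation of the face, case by case, from three more pairs, each made of six paths and six prescribed edges. These solutions are drawn for $m=2$, and their existence is left to the reader.

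This article proves the same theorem from a single explicit solution. Reversing one segment of a tour gives an identity that determines all coefficients. Reversing another shows that the face is proper, and the dimension follows. Every solution used is a union of $m$ edge disjoint tours, so no subtour elimination constraint ever has to be checked.

The tools are classical. Comparing solutions that differ in two edges, and normalizing by the degree equations, are standard devices used in [3] and [8]. The zigzag paths are Walecki's (see Lucas [7]). Segment reversal is the 2-opt move of Croes [1], and its use at the end of a path is the rotation of Pósa [9]. Our contribution is to combine them so that the case analysis, the existence questions and the preliminary dimension theorem disappear.

Section 2 contains the proof. Section 3 carries it over to the 3-index model and shows that the other facet theorem of [3], its Theorem 3, is false as stated. Conclusions follow in Section 4. All statements about [3] refer to the 2005 report, which we have not compared with the journal version.

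## 2 2-index formulation

Write $ij$ for the edge joining $i$ and $j$. For $S\subset V$, let $E(S)$ be the set of edges with both ends in $S$, and $\delta(S)$ the set of edges with exactly one end in $S$. For $D\subseteq E$, put $x(D)=\sum_{e\in D}x_e$. Edge sets are identified with their incidence vectors. The constraints of the 2-index model are

$$x(\delta(\{i\}))=2m\qquad (i\in V),\tag{1}$$

$$x(E(S))\le m(|S|-1)\qquad (S\subset V,\ 2m+1\le |S|\le n-(2m+1)),\tag{2}$$

$$x_e\in\{0,1\}\qquad (e\in E).\tag{3}$$

Let $\mathcal C_{\text{2-index}}$ be the convex hull of their solutions, and let $A\subset\mathbb R^E$ be the affine space defined by (1). For $n\ge3$ the equations (1) are independent, because $u_i+u_j=0$ for all $i\ne j$ forces $u=0$. Hence $\dim A=n(n-3)/2$. Adding (1) over $i\in S$ gives

$$2x(E(S))+x(\delta(S))=2m|S|\qquad (x\in A).\tag{4}$$

On $A$, constraint (2) therefore reads $x(\delta(S))\ge 2m$. A tour crosses every cut at least twice, so every union of $m$ edge disjoint tours satisfies (1)–(3). Let $\mathcal C_{\text{union}}\subseteq\mathcal C_{\text{2-index}}$ be the convex hull of these unions.

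**Lemma 1** (Walecki's construction)**.** *A complete graph on $s\ge 2m$ vertices contains $m$ edge disjoint Hamiltonian paths whose $2m$ ends are distinct.*

*Proof.* Take the integers modulo $s$ as vertices. For $k=1,\dots,m$, let the $k$th path consist of the first $s$ terms of

$$k,\ k+1,\ k-1,\ k+2,\ k-2,\ \dots$$

These terms form an interval of $s$ integers, so the path is Hamiltonian. The two ends of each of its edges add up to $2k$ or $2k+1$. Since $2,3,\dots,2m+1$ are distinct modulo $s$, the paths are edge disjoint. The $k$th path has ends $k$ and $k+\lceil s/2\rceil$, and these $2m$ residues are distinct because $m\le\lfloor s/2\rfloor$. □

For $\mathcal C=\mathcal C_{\text{2-index}}$, the facet statement below is Theorem 11 of [3].

**Theorem 1.** *Let $m\ge1$, let $S\subset V$ satisfy $2m+1\le|S|\le n-(2m+1)$, and let $\mathcal C$ be $\mathcal C_{\text{2-index}}$ or $\mathcal C_{\text{union}}$. Then constraint (2) for $S$ defines a facet of $\mathcal C$, and $\dim\mathcal C=n(n-3)/2$.*

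*Proof.* Put $T=V\setminus S$ and $A_S=\{x\in A: x(\delta(S))=2m\}$. The face in question is $F=\mathcal C\cap A_S$. Let $\lambda\in\mathbb R^E$ be such that $\lambda x$ is constant on $F$. Steps 1 to 3 show that $\lambda x$ is constant on $A_S$.

**Step 1 (One solution).** Apply Lemma 1 in $S$ and in $T$. For each $k$, join the ends of the $k$th path in $S$ to those of the $k$th path in $T$ by two disjoint edges. This gives $m$ edge disjoint tours. Their union $H$ meets $\delta(S)$ in a matching of $2m$ edges, so $H\in F$.

**Step 2 (One exchange).** Take an edge $aq$ of this matching, with $a\in S$ and $q\in T$. In $H$, the vertex $a$ has $2m-1<|S|-1$ neighbours in $S$, so $ap\notin H$ for some $p\in S\setminus\{a\}$. The tour containing $aq$ reads

$$q,\ \underbrace{a,\dots,b},\ p,\ \dots$$

where $b$ is the vertex preceding $p$. We have $b\in S$ because the tour visits $S$ consecutively, and $b\neq a$ because $ap\notin H$.

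Reverse the marked segment. This replaces $aq,bp$ by $bq,ap$. Neither new edge is in $H$, since $a$ is the only neighbour of $q$ in $S$. The tours thus remain edge disjoint, and each still crosses $\delta(S)$ twice. Their new union is in $F$, and comparing it with $H$ gives

$$\lambda_{ap}-\lambda_{bp}=\lambda_{aq}-\lambda_{bq}.\tag{5}$$

Permuting the vertices within $S$ and within $T$ maps these two points of $F$ to two points of $F$. Hence (5) holds for *all* distinct $a,b,p\in S$ and all $q\in T$. By symmetry, it also holds with $S$ and $T$ interchanged.

**Step 3 (The coefficients).** Fix $r\in S$ and $t\in T$. The edges of $\delta(S)$ incident to $r$ or $t$ form a spanning tree, so we can choose numbers $u_i$ with $\lambda_{ij}=u_i+u_j$ on each of these edges. Subtracting $u_i+u_j$ from every $\lambda_{ij}$ changes $\lambda x$ by a constant on $A$. We may therefore assume that $\lambda$ vanishes on the tree.

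For $q=t$, the right side of (5) is zero. Thus adjacent edges of $E(S)$ have equal coefficients, and $\lambda$ is constant on $E(S)$. Likewise, $\lambda$ is constant on $E(T)$. The left side of (5) is now always zero. As $|S|\ge3$, this gives $\lambda_{aq}=\lambda_{rq}=0$ for all $a\in S$ and $q\in T$.

So $\lambda x$ is a linear combination of $x(E(S))$ and $x(E(T))$, both of which are constant on $A_S$ by (4). Since this holds for every linear function constant on $F$, the affine hull of $F$ is $A_S$.

**Step 4 (The face is proper).** Since $|S|,|T|>2m$, the matching misses some $v\in S$ and some $w\in T$. Any one of the tours of Step 1 can be written

$$v',\ \underbrace{v,\dots,w},\ w',\ \dots$$

with $v'\in S$ and $w'\in T$. Reversing the marked segment replaces $v'v,ww'$ by $v'w,vw'$. The new edges lie in $\delta(S)$, and they are not in $H$ by the choice of $v$ and $w$. We obtain a point of $\mathcal C$ with $x(\delta(S))=2m+2$.

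Hence $A_S$ is a hyperplane of $A$, and the affine hull of $\mathcal C$ is $A$. Both assertions follow. □

This completes the proof of the facet theorem. The dimension formula is also stated in [3, Theorem 10] for smaller $n$, where no constraint (2) exists. It fails for $n=2m+1\ge5$, since $E$ is then the only solution. The same identity settles all larger $n$.

**Theorem 2.** *If $m\ge1$ and $n\ge2m+2$, then $\dim\mathcal C_{\text{2-index}}=n(n-3)/2$.*

*Proof.* By Theorem 1 we may assume $n\le4m+1$, so that the solutions are all the $2m$-regular graphs on $V$. Take one, for instance by joining $i$ to $i\pm1,\dots,i\pm m$ modulo $n$. Choose distinct nonadjacent vertices $a,p$ and a neighbour $b$ of $p$. Since $a$ and $b$ have equal degrees, some $q\notin\{a,b,p\}$ is adjacent to $a$ but not to $b$. Replacing $aq,bp$ by $bq,ap$ gives another solution.

If $\lambda x$ is constant on $\mathcal C_{\text{2-index}}$, relabelling now yields (5) for any four distinct vertices. As in Step 3, assume that $\lambda$ vanishes on the spanning tree $\delta(\{t\})$ for some vertex $t$. Taking $q=t$ shows that $\lambda x$ is a multiple of $x(E(V\setminus\{t\}))$, which equals $m(n-2)$ on $A$. So the affine hull of $\mathcal C_{\text{2-index}}$ is $A$. □

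## 3 3-index formulation

The 3-index model keeps the tours apart. Its polytope $\mathcal C_{PSP}$ is the convex hull of the vectors $(x^1,\dots,x^m)$ in which $x^1,\dots,x^m$ are edge disjoint tours. Because each reversal above changes only one tour, the proof carries over.

**Theorem 3.** *Let $m\ge1$, let $S\subset V$ satisfy $2m+1\le|S|\le n-(2m+1)$, and let $1\le h\le m$. Then $x^h(E(S))\le|S|-1$ defines a facet of $\mathcal C_{PSP}$, and $\dim\mathcal C_{PSP}=mn(n-3)/2$.*

*Proof.* The degree equations $x^k(\delta(\{i\}))=2$ define an affine space $A'\supseteq\mathcal C_{PSP}$ of dimension $mn(n-3)/2$. The face is given by $x^h(\delta(S))=2$. Suppose that $\sum_k\lambda^kx^k$ is constant on it.

Both families of tours in Step 2 lie on this face, whatever index is given to the modified tour. Hence every $\lambda^k$ satisfies (5), also with $S$ and $T$ interchanged. Applying Step 3 to each $\lambda^k$, and then (4) with $m=1$ to $S$ and $T$, we find numbers $\beta_0,\dots,\beta_m$ such that

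$$\sum_{k=1}^m\lambda^kx^k=\beta_0+\sum_{k=1}^m\beta_k\,x^k(\delta(S))\qquad\text{on }A'.$$

Step 4, applied to tour $k$, raises $x^k(\delta(S))$ by 2 and leaves the other tours unchanged. For $k\ne h$ the result stays on the face, so $\beta_k=0$. The affine hull of the face is therefore $\{x\in A':x^h(\delta(S))=2\}$. For $k=h$ the result is a point of $\mathcal C_{PSP}$ outside this hyperplane of $A'$. Both assertions follow. □

For $n\ge4m+2$, this corrects the dimension $mn(n-5)/2$ given in [3, Theorem 1].

Theorem 3 of [3] asserts that any facet of the TSP polytope, imposed on one tour, gives a facet of $\mathcal C_{PSP}$ provided it gives a proper face. This fails whenever $m\ge2$ and $n\ge2m+2$. The bound $x_e\le1$ defines a facet of the TSP polytope for $n\ge4$ [4]. Consider the chain of faces

$$\emptyset\ \subset\ \{x\in\mathcal C_{PSP}:x^1_e=1\}\ \subset\ \Big\{x\in\mathcal C_{PSP}:\sum_{k=1}^m x^k_e=1\Big\}\ \subset\ \mathcal C_{PSP}.$$

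Apply Lemma 1 to $n-1$ vertices and close each path through the remaining vertex. The resulting $m$ tours are edge disjoint and leave some edge unused. By relabelling the vertices, we can place $e$ in the first tour, in the second tour, or in no tour. All three inclusions are therefore strict, so the face $x^1_e=1$ is proper but is not a facet.

## 4 Conclusions

The 2-index facet theorem of Duchenne, Laporte and Semet follows, for all $m$ and all sets $S$ of the model, from one family of tours and two segment reversals. The proof also shows the role of the bound $2m+1$: on each side of the cut, it provides the unused edge needed in Step 2 and the unmatched vertex needed in Step 4. Since only $m$-PSP solutions are used, the same sets $S$ give facets of $\mathcal C_{\text{union}}$ and of $\mathcal C_{PSP}$.
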